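# Optimal control on surfaces of codimension 1 with nonnegative controls: concentration and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation in 2D or 3D, with a fidelity term on a smooth closed connected hypersurface $\Gamma$, a cost of control $\nu$ and constraints $0\le\eta\le b$. For sufficiently regular desired states we determine what happens as $\ell=\sqrt\nu+1/b\to0$. Unless the desired state satisfies an explicit strict inequality everywhere on $\Gamma$, the optimal controls converge to a measure on $\Gamma$. This measure comes from an obstacle problem whose principal part is the Laplace–Beltrami operator. When the limiting control and residual are both nonzero, we show that the control occupies a layer of width $O(\ell)$, find its profile, and compute the leading correction to the optimal value. The state then converges in $L^2(\Gamma)$ with order $\ell^{3/4}$, which is $\nu^{3/8}$ if there is no upper bound. This order is exact for an open and dense set of such desired states.

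## 1. Introduction

Let $\Omega\subset\mathbb R^n$ ($n=2$ or $3$) be a smooth bounded domain and let $\Gamma\subset\Omega$ be a smooth closed connected hypersurface. We study the problem

$$\min\ \frac12\int_\Gamma (y-g)^2\,\mathrm dA+\frac\nu2\|\eta\|^2_{L^2(\Omega)}\tag{1.1}$$

subject to the state equation

$$-\Delta y=\eta\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega\tag{1.2}$$

and the control constraints

$$0\le\eta\le b .$$

The desired state is $g$, the cost of control is $\nu>0$, and $b\in(0,\infty]$. One may think of a body that can be heated anywhere but cannot be cooled, and whose temperature matters only on $\Gamma$.

Brett, Dedner and Elliott [1] analysed finite element methods for this fidelity term. Their computed controls have ridges along $\Gamma$, and they improve the agreement with $g$ by lowering $\nu$ and dropping the constraints. We ask what becomes of the ridge if the cost and the upper bound are removed but the sign of the control is kept. That is, we let

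$$\ell:=\sqrt\nu+1/b\to0 .$$

The answer depends on the sum $\Lambda$ of the Dirichlet-to-Neumann operators for the two sides of $\Gamma$. Let $g\in W^{3,4}(\Gamma)$. If $\Lambda g>0$ everywhere, then $g$ is attainable and the controls stay bounded in $L^2(\Omega)$. If this fails at even one point, the whole control moves onto $\Gamma$ (Theorem 4.2). Its limit is the multiplier of an obstacle problem for $\Lambda^2$, which equals $-4\Delta_\Gamma$ up to an operator of order zero.

Table 1 lists our quantitative results. They hold when the limiting control and the limiting optimal value $J_0$ are both nonzero, and they need no relation between $\nu$ and $b$. Theorem 5.4 also gives the cross section of the ridge, which is a triangle or a trapezium, and the leading term of $J-J_0$. Theorem 5.6 and Proposition 5.7 show that the last line of the table is exact for generic $g$.

| | general $\nu$ and $b$ | $b=\infty$ |
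|---|---|---|
| Width of the support of $u$ | $O(\ell)$ | $O(\nu^{1/2})$ |
| $\Vert u\Vert_{L^2(\Omega)}$ | $\asymp\ell^{-1/2}$ | $\asymp\nu^{-1/4}$ |
| $J-J_0$ | $\asymp\ell$ | $\asymp\nu^{1/2}$ |
| $\Vert y-y_0\Vert_{L^2(\Gamma)}$ | $O(\ell^{3/4})$ | $O(\nu^{3/8})$ |

*Table 1. Behaviour of the optimal control $u$, value $J$ and state $y$ under Assumption 5.1. The subscript $0$ marks the limit.*

The closest earlier work that we know is by Clason and Schiela [3]. They show that a sign constraint can replace the cost of control if one works with measures, derive optimality conditions by duality, and discuss vanishing $L^2$ costs qualitatively. Their existence theorem uses a Slater condition that fails for distributed control of the Dirichlet problem. The convergence rates for $\nu\to0$ in [4, 14] concern problems whose limit control is a function, so they do not apply here.

Other related problems have been studied. Controls supported on lower dimensional sets are the subject of [5, 10], where the support is imposed in advance. Maximum principles for the adjoint variable are familiar from sparse control [12]. Attainability of $g$ is a question of inverse balayage, for which see [6, 9]. Our dual problem is a penalised constraint of the kind studied in [7].

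We set up notation in the next section. In Section 3 we reduce the problem to an equation on $\Gamma$ and introduce the limit problem. Section 4 proves concentration, and Section 5 proves the rates and their sharpness. Section 6 contains an example, a qualitative result for open hypersurfaces, and a comparison with control at points.

## 2. Notation

Let $\Gamma=\partial\Omega_1$, where $\overline{\Omega_1}\subset\Omega$, and set $\Omega_2:=\Omega\setminus\overline{\Omega_1}$. We assume that $\Gamma$ and $\partial\Omega$ are $C^\infty$ and that $\Gamma$, $\Omega_1$ and $\Omega_2$ are connected. Let $N_i$ be the unit normal on $\Gamma$ pointing into $\Omega_i$, and let $d(x):=\operatorname{dist}(x,\Gamma\cup\partial\Omega)$.

Function spaces are over $\Gamma$ unless another set is shown. We write $\|\cdot\|$ for the norm of $L^2(\Gamma)$, and $(\cdot,\cdot)$ for its inner product and the associated duality pairings. Positive constants $c$ and $C$ may depend on $\Omega$, $\Gamma$ and $g$, but never on $\nu$ or $b$. The symbol $\asymp$ denotes upper and lower bounds with such constants.

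Let $S\eta\in H^1_0(\Omega)$ be the solution of (1.2). For $\psi\in H^{1/2}$, let $\mathcal H\psi\in H_0^1(\Omega)$ be the function that equals $\psi$ on $\Gamma$ and is harmonic in $\Omega\setminus\Gamma$. Then

$$\mathcal H\psi(x)=\int_\Gamma P(x,z)\psi(z)\,\mathrm dA(z),\qquad \mathcal H^*\eta(z)=\int_\Omega P(x,z)\eta(x)\,\mathrm dx ,$$

where $P$ is the Poisson kernel of the component containing $x$. The adjoint $\mathcal H^*$ is the classical balayage onto $\Gamma$. On smooth bounded domains $P(x,z)\asymp d(x)|x-z|^{-n}$ (see [8]). Integrating these bounds gives

$$\mathcal H\psi\ge c\,d\int_\Gamma\psi\,\mathrm dA\qquad\text{for }\psi\ge0,\tag{2.1}$$

$$\int_{\{d<t\}}P(x,z)\,\mathrm dx\le Ct,\qquad \int_{\{|x-z|<t\}}P(x,z)\,\mathrm dx\ge ct .\tag{2.2}$$

The first bound in (2.2) holds for all $t>0$, and the second for $0<t\le\operatorname{dist}(z,\partial\Omega)$. By elliptic regularity, $\mathcal H$ is bounded from $C^{1,\gamma}$ to $C^{1,\gamma}(\overline{\Omega_i})$ for $0<\gamma<1$, and from $H^1$ to $H^{3/2}(\Omega_i)$.

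Define $\Lambda_i\psi:=-\partial_{N_i}\mathcal H\psi$ and $\Lambda:=\Lambda_1+\Lambda_2$. Green's formula gives

$$\int_\Omega\nabla\mathcal H\psi\cdot\nabla\varphi\,\mathrm dx=(\Lambda\psi,\varphi)\qquad\forall\varphi\in H_0^1(\Omega).\tag{2.3}$$

So $\Lambda$ is symmetric and positive definite. Taking $\varphi=S\eta$ shows that

$$\Lambda(S\eta|_\Gamma)=\mathcal H^*\eta .\tag{2.4}$$

**Lemma 2.1.** *Let $L:=4(I-\Delta_\Gamma)$ and $B:=\Lambda^2-L$. For all integers $k$ and $1<s<\infty$, the operators $\Lambda_i:W^{k+1,s}\to W^{k,s}$ are bounded, $\Lambda$ is an isomorphism between these spaces, and $B$ is bounded on $W^{k,s}$.*

*Proof.* By [13, Chapter 12, Appendix C], $\Lambda_i-\sqrt{-\Delta_\Gamma}$ is a pseudodifferential operator of order zero whose principal symbol is linear in the Weingarten map of $N_i$. The boundary $\partial\Omega$ contributes only a smoothing operator. Since $N_2=-N_1$, the two symbols cancel, and $\Lambda-2\sqrt{-\Delta_\Gamma}$ has order $-1$. Hence $B$ has order zero. The operator $\Lambda$ is elliptic, symmetric and injective, so it is invertible. ∎

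We will also need to smooth functions that have jumps.

**Lemma 2.2.** *Let $\varphi\in L^\infty$ and $\lambda\in BV$ satisfy $|\varphi(z)-\varphi(z')|^2\le|\lambda(z)-\lambda(z')|$ for a.e. $z,z'$. For $0<t\le1$ there is $\varphi_t\in H^1$ with*

$$\|\varphi-\varphi_t\|\le Ct^{1/2},\qquad\|\varphi_t\|_{H^1}\le Ct^{-1/2},$$

*where $C$ depends only on $\Gamma$ and on bounds for $\|\varphi\|_{L^\infty}$ and $\|\lambda\|_{BV}$. In particular this applies to any $\varphi\in BV\cap L^\infty$.*

*Proof.* After localising to charts with a partition of unity, the hypothesis gives $\|\varphi(\cdot+h)-\varphi\|^2\le C|h|$. Mollifying at a scale proportional to $t$ gives both bounds. For the last statement take $\lambda=2\|\varphi\|_{L^\infty}\varphi$. ∎

## 3. Problem formulation

Until Section 6 we assume $g\in W^{3,4}$. Thus $g\in C^{2,1/2}$ and $\Lambda g\in C^{1,1/2}$.

Problem (1.1) has a unique solution $u$. From now on $y:=Su|_\Gamma$, and $J$ is the optimal value. The optimality conditions in [1, Section 3], whose proof also covers $b=\infty$, are

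$$u=\mathbb P_{[0,b]}(-p/\nu),\qquad\int_\Omega\nabla p\cdot\nabla\varphi\,\mathrm dx=(y-g,\varphi)\quad\forall\varphi\in H^1_0(\Omega).$$

Here $p\in H^1_0(\Omega)$, and $\mathbb P_{[0,b]}$ is the pointwise projection. By (2.3) and (2.4),

$$p=\mathcal Hq,\qquad\Lambda q=y-g,\qquad\Lambda^2q+\Lambda g=\rho:=\mathcal H^*u .\tag{3.1}$$

These equations hold pointwise. Indeed $Su\in H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$, so $q\in C^{1,1/2}$ and $u$ is Lipschitz. It follows that $y\in C^{2,1/2}$ and $q\in C^{3,1/2}$.

To treat both parameters together, define

$$F_0(\tau):=\ell\,\mathbb P_{[0,b]}(\ell\tau/\nu),\qquad F_1(\tau):=\int_0^\tau F_0,\qquad F_2(\tau):=\int_0^\tau F_1 .$$

Then $u=\ell^{-1}F_0(-p/\ell)$. Each $F_j$ is nondecreasing and vanishes for $\tau\le0$, and $F_0$ is concave on $[0,\infty)$. We have $\ell b\ge1$ and $\ell^2/\nu\ge1$, while at least one of $\ell b\le2$ and $\ell^2/\nu\le4$ holds. Therefore

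$$\min(1,\tau)\le F_0(\tau)\le4\max(1,\tau)\qquad\forall\tau\ge0.\tag{3.2}$$

Let $E(\psi):=\frac12\|\Lambda\psi\|^2+(g,\Lambda\psi)$.

**Lemma 3.1.** *The function $q$ minimises $E(\psi)+\int_\Omega F_1(-\mathcal H\psi/\ell)\,\mathrm dx$ over $H^1$, and the minimum is $-J$.*

*Proof.* The functional is convex and (3.1) is its Euler–Lagrange equation. Pointwise we have

$$F_1(-p/\ell)=\max_{0\le\eta\le b}\Big(-p\eta-\frac\nu2\eta^2\Big)=-pu-\frac\nu2u^2 .$$

Integrate this and use $\int_\Omega pu\,\mathrm dx=(q,\rho)=\|\Lambda q\|^2+(g,\Lambda q)$. ∎

### 3.1. The limit problem

Let $q_0$ be the unique minimiser of $E$ over $\{\psi\in H^1:\psi\ge0\}$. It is characterised by the obstacle problem

$$q_0\ge0,\qquad\mu:=\Lambda^2q_0+\Lambda g\ge0,\qquad(\mu,q_0)=0.\tag{3.3}$$

Set

$$y_0:=g+\Lambda q_0=\Lambda^{-1}\mu,\qquad p_0:=\mathcal Hq_0,\qquad J_0:=\tfrac12\|y_0-g\|^2 .$$

A source $\lambda\in H^{-1}$ placed on $\Gamma$ produces a state with trace $\Lambda^{-1}\lambda$, and

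$$\tfrac12\|\Lambda^{-1}\lambda-g\|^2=J_0+\tfrac12\|\Lambda^{-1}\lambda-y_0\|^2+(\lambda,q_0).$$

So $\mu$ is the unique optimal nonnegative source on $\Gamma$ when there is no cost of control.

By (3.1) and (3.3),

$$y-y_0=\Lambda(q-q_0),\qquad\rho-\mu=\Lambda^2(q-q_0).\tag{3.4}$$

Also $E(q_0)=-J_0$ and

$$E(q)-E(q_0)=\tfrac12\|y-y_0\|^2+(\mu,q).\tag{3.5}$$

With $f:=\Lambda g+Bq_0$ we have $\mu=Lq_0+f$. So $q_0$ also solves a classical obstacle problem, to which the next lemma applies. Its $BV$ estimate is due to Brezis and Kinderlehrer [2] in the flat case, and we include the argument on $\Gamma$.

**Lemma 3.2.** *For $\tilde f\in H^1$, let $Q=Q(\tilde f)\in H^1$ be the solution of*

$$Q\ge0,\qquad\lambda:=LQ+\tilde f\ge0,\qquad(\lambda,Q)=0 .$$

*Then $Q\in W^{2,s}$ and $\|\lambda\|_{L^s}\le\|\tilde f\|_{L^s}$ for $2\le s<\infty$. Moreover $\lambda=\tilde f\chi_{\{Q=0\}}$ and $\|\lambda\|_{BV}\le C\|\tilde f\|_{H^1}$.*

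*Proof.* Let $Q_\varepsilon\in H^3$ solve $LQ_\varepsilon+\tilde f=\lambda_\varepsilon:=\varepsilon^{-1}\max(-Q_\varepsilon,0)$. Testing with $\lambda_\varepsilon^{s-1}$ gives $\|\lambda_\varepsilon\|_{L^s}\le\|\tilde f\|_{L^s}$, which is finite because $\dim\Gamma\le2$. So $Q_\varepsilon$ is bounded in $W^{2,s}$, and its weak limit is $Q$. The formula for $\lambda$ holds because $LQ=0$ a.e. on $\{Q=0\}$.

For $\sigma:=(|\nabla Q_\varepsilon|^2+\tau^2)^{1/2}$, Bochner's formula gives

$$\Delta_\Gamma\sigma\ge\sigma^{-1}\nabla Q_\varepsilon\cdot\nabla\Delta_\Gamma Q_\varepsilon-C\sigma .$$

We integrate over $\Gamma$ and use

$$4\nabla\Delta_\Gamma Q_\varepsilon=4\nabla Q_\varepsilon+\nabla\tilde f-\nabla\lambda_\varepsilon,\qquad-\nabla Q_\varepsilon\cdot\nabla\lambda_\varepsilon=|\nabla Q_\varepsilon||\nabla\lambda_\varepsilon| .$$

Letting $\tau\to0$ gives $\|\nabla\lambda_\varepsilon\|_{L^1}\le\|\nabla\tilde f\|_{L^1}+C\|\nabla Q_\varepsilon\|_{L^1}$. Now let $\varepsilon\to0$. ∎

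Lemma 2.1 gives $f\in H^1$, and $q_0=Q(f)$. Writing $K:=\{q_0=0\}$ for the contact set, we conclude that

$$q_0\in W^{2,s}\ \ \forall s<\infty,\qquad f\in W^{2,4},\qquad\mu=f\chi_K,\qquad\mu,\ \Delta_\Gamma q_0\in BV\cap L^\infty.\tag{3.6}$$

## 4. Concentration of the control

We first show that the limit problem describes the state on $\Gamma$.

**Lemma 4.1.** *As $\ell\to0$ we have $q\to q_0$ in $H^1$, $y\to y_0$ in $L^2$ and $\rho\to\mu$ in $H^{-1}$.*

*Proof.* Since $p_0\ge0$, Lemma 3.1 gives

$$E(q)+\int_\Omega F_1(-p/\ell)\,\mathrm dx\le E(q_0).$$

So $q$ is bounded in $H^1$. By (3.2) we have $F_1(\tau)\ge\max(\tau,0)-\frac12$, and hence $\int_\Omega\max(-p,0)\,\mathrm dx\le C\ell$. Every weak limit point $\bar q$ therefore satisfies $\bar q\ge0$ and $E(\bar q)\le E(q_0)$, so it equals $q_0$. Now (3.5) gives $\frac12\|y-y_0\|^2\le-(\mu,q)\to0$, and (3.4) gives the other statements. ∎

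Many controls have the same balayage, so the lemma does not yet locate $u$. The next theorem does.

**Theorem 4.2.** *Let $g\in W^{3,4}$ and $\ell\to0$.*

*(i) If $\min_\Gamma\Lambda g>0$, then $g=S\eta|_\Gamma$ for some nonnegative $\eta\in L^\infty(\Omega)$. For small $\ell$ we have $\|u\|_{L^2(\Omega)}\le C$ and $\|y-g\|\le C\sqrt\nu$.*

*(ii) If $\min_\Gamma\Lambda g\le0$, then $\int_\Omega u\,d\,\mathrm dx\to0$ and*

$$\int_\Omega u\varphi\,\mathrm dx\to\int_\Gamma\mu\varphi\,\mathrm dA\qquad\forall\varphi\in C_c^\infty(\Omega).$$

*Proof.* (i) Let $-\Delta\zeta_1=1$ in $\Omega_1$ with $\zeta_1=0$ on $\Gamma$. Let $\zeta_2\in C^{1,1/2}(\overline{\Omega_1})$ be the harmonic function with the positive boundary values $\Lambda g/\partial_{N_1}\zeta_1$. The product $\zeta:=\zeta_1\zeta_2$ is positive in $\Omega_1$ and has a bounded Laplacian. On $\Gamma$ it satisfies $\zeta=0$ and $\partial_{N_1}\zeta=\Lambda g$.

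Let $T(0)=0$ and $T'(\tau)=\max(1-\tau/\varepsilon,0)$, and set $Y:=\mathcal Hg+\chi_{\Omega_1}T(\zeta)$. Then $Y=g$ on $\Gamma$, and the jumps in the normal derivatives of the two summands cancel. So $Y=S\eta$ with

$$\eta=\chi_{\{0<\zeta<\varepsilon\}}\big(\varepsilon^{-1}|\nabla\zeta|^2-T'(\zeta)\Delta\zeta\big).$$

This function is bounded, and it is nonnegative if we fix $\varepsilon$ small enough. It is admissible for large $b$, which gives $J\le C\nu$.

(ii) If $q_0\not\equiv0$, then $\mu$ vanishes on a nonempty open set. If $q_0\equiv0$, then $\mu=\Lambda g$ is continuous, nonnegative and has a zero. In both cases, for any $\varepsilon>0$ there is a smooth $\psi\ge0$ with $(\psi,1)=1$ and $(\mu,\psi)\le\varepsilon$. By (2.1) and Lemma 4.1,

$$c\int_\Omega u\,d\,\mathrm dx\le\int_\Omega u\,\mathcal H\psi\,\mathrm dx=(\rho,\psi)\to(\mu,\psi)\le\varepsilon .$$

This proves the first claim. For $\varphi\in C_c^\infty(\Omega)$ we have $|\varphi-\mathcal H(\varphi|_\Gamma)|\le C(\varphi)\,d$. Hence $\int_\Omega u\varphi\,\mathrm dx-(\rho,\varphi)\to0$, which proves the second. ∎

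## 5. Asymptotic analysis

We now describe the layer in which the control concentrates. Throughout this section we assume the following, and take $\ell$ sufficiently small.

**Assumption 5.1.** *The desired state $g\in W^{3,4}$ satisfies $\min_\Gamma\Lambda g<0<\max_\Gamma\Lambda^{-1}g$.*

By (3.3), $q_0\equiv0$ if and only if $\Lambda g\ge0$, and $\mu\equiv0$ if and only if $\Lambda^{-1}g\le0$. So the assumption says exactly that $J_0>0$ and $\mu\not\equiv0$. In particular both $K$ and $\Gamma\setminus K$ have positive measure.

The first step is a uniform bound for $\rho$. The maximum principle on $\Gamma$ bounds $\rho$ only at a minimum point of $q$. Since $\rho$ depends nonlocally on $q$, we have to show that this one value controls all the others. Bounding a constraint violation through its integral and the regularity of the function is an idea from [7], which we use here with the Poisson kernel as a weight.

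**Lemma 5.2.** *We have $\|\rho\|_{L^\infty}\le C$ and $\|q\|_{W^{2,s}}\le C(s)$ for all $s<\infty$. Moreover*

$$p\ge-C\ell,\qquad0\le u\le C/\ell,\qquad u(x)=0\ \text{ if }\operatorname{dist}(x,\Gamma)\ge C\ell .$$

*Proof.* Let $q$ attain its minimum $-m$ at $z_0$. Then $m>0$, since otherwise $\rho=0$, whereas $\rho\to\mu\ne0$. Set

$$M:=1+\|\nabla p\|_{L^\infty(\Omega)},\qquad Z:=\frac m\ell F_0\Big(\frac m\ell\Big).$$

We have $q+m\ge0$, and $(q+m,1)\ge c$ by Lemma 4.1. So (2.1) gives

$$p=\mathcal H(q+m)-m\mathcal H1\ge c\,d-m\mathcal H1.\tag{5.1}$$

As $\mathcal H1\le1$, the control is at most $Z/m$ and vanishes where $d\ge Cm$. The first bound in (2.2) yields

$$\|\rho\|_{L^\infty}\le CZ.\tag{5.2}$$

The extension of $p$ by zero is $M$-Lipschitz. So $p\le-m/2$ on the ball with centre $z_0$ and radius $m/(2M)$, and this ball lies in $\Omega$. By concavity of $F_0$ we have $u\ge Z/(2m)$ there. The second bound in (2.2) yields

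$$\rho(z_0)\ge cZ/M.\tag{5.3}$$

Since $q$ is bounded in $H^1$ and $\|q\|_{W^{1,\infty}}\le CM$, Lemma 2.1 and the embedding $W^{1,4}\subset L^\infty$ give

$$\|Bq+\Lambda g\|_{L^\infty}\le C(1+\|q\|_{W^{1,4}})\le CM^{1/2}.$$

Now $\rho=Lq+Bq+\Lambda g$ and $Lq(z_0)\le0$, so $\rho(z_0)\le CM^{1/2}$. Using (5.3), (5.2) and elliptic regularity for $L$, we get

$$Z+\|\rho\|_{L^\infty}+\|q\|_{W^{2,s}}\le C(s)M^{3/2}.\tag{5.4}$$

In dimension at most two, the Gagliardo–Nirenberg inequality gives

$$M\le1+C\|q\|_{C^{1,1/25}}\le1+C\|q\|_{H^1}^{2/5}\|q\|_{W^{2,8}}^{3/5}\le CM^{9/10}.$$

Hence $M\le C$, and (5.4) gives the first two claims.

It also gives $Z\le C$. By (3.2) this implies $m\le C\ell$ and $u\le C/\ell$. Finally $\mathcal H1\le\min(1,C\operatorname{dist}(\cdot,\partial\Omega))$. So for small $\ell$, (5.1) shows that $p$ can be negative only within distance $C\ell$ of $\Gamma$. ∎

By Lemmas 4.1 and 5.2, $p$ is bounded in $C^{1,7/8}(\overline{\Omega_i})$ and converges to $p_0$ in $C^1(\overline{\Omega_i})$. The function $p_0$ is positive in $\Omega_i$ and vanishes on $K$. By Hopf's lemma there are $\alpha_*>0$ and an open neighbourhood $U\subset\Gamma$ of $K$ on which $\partial_{N_i}p_0\ge2\alpha_*$ for $i=1,2$. Define on $\Gamma$

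$$\alpha_i:=\max(\partial_{N_i}p,\alpha_*),\qquad\beta:=\frac1{\alpha_1}+\frac1{\alpha_2},$$

and define $\alpha_i^0$ and $\beta_0$ in the same way from $p_0$. The truncation is inactive on $U$. These functions are bounded above and below by positive constants, and Lemma 2.1 gives

$$\|\beta\|_{H^1}\le C,\qquad\|\alpha_i-\alpha_i^0\|+\|\beta-\beta_0\|\le C\|y-y_0\|.\tag{5.5}$$

We can now replace $\rho$ by a pointwise expression. Set

$$v:=-q/\ell,\qquad r:=\beta F_1(v).$$

Lemma 5.2 shows that $v\le C$.

**Lemma 5.3.** *We have*

$$\|\rho-r\|_{H^{-1}}\le C\ell^{7/8},\qquad\int_\Omega F_1(-p/\ell)\,\mathrm dx=\ell\int_\Gamma\beta F_2(v)\,\mathrm dA+O(\ell^{15/8}).$$

*Proof.* Fix $C_1$ so that $\alpha_*C_1\ge1+\sup v$ and $p\ge0$ beyond distance $C_1\ell$ from $\Gamma$. We use the coordinates $x=z+\xi N_i(z)$ with $0<\xi<C_1\ell$, whose Jacobian is $1+O(\ell)$. For $j=0,1$,

$$F_j\Big(v-\frac{\alpha_i\xi}\ell-C\ell^{7/8}\Big)\le F_j\Big(-\frac{p(x)}\ell\Big)\le F_j\Big(v-\frac{\alpha_i\xi}\ell+C\ell^{7/8}\Big).\tag{5.6}$$

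For $z\in U$ this follows from Taylor's formula. For $z\notin U$ we have $q(z)\ge c$, and all three terms vanish. Integrating in $\xi$ and using (3.2) gives

$$\sum_{i=1}^2\int_0^{C_1\ell}F_j\Big(-\frac{p(z+\xi N_i)}\ell\Big)\mathrm d\xi=\ell\beta F_{j+1}(v)+O(\ell^{15/8})\tag{5.7}$$

uniformly in $z$. The case $j=1$ proves the second claim.

Let $\psi\in H^1$. As an $L^2(\Gamma)$-valued function of $\xi$ on a fixed collar, $\mathcal H\psi$ belongs to $H^{3/2}\subset C^{0,7/8}$. So

$$\|\mathcal H\psi(\cdot+\xi N_i)-\psi\|\le C\xi^{7/8}\|\psi\|_{H^1}.$$

In the integral $(\rho,\psi)=\int_\Omega u\,\mathcal H\psi\,\mathrm dx$, replace $\mathcal H\psi(x)$ by $\psi(z)$ and the Jacobian by $1$. Since $u\le C/\ell$, the error is at most $C\ell^{7/8}\|\psi\|_{H^1}$. The first claim now follows from (5.7) with $j=0$. ∎

To state the main result, define the ridge

$$u^*(z+\xi N_i(z)):=\mathbb P_{[0,b]}\Big(\frac{\kappa(z)-\alpha_i^0(z)\xi}\nu\Big)$$

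on a collar of $\Gamma$, with $u^*=0$ elsewhere. Here $\kappa(z)\ge0$ is chosen so that the integral of $u^*$ along the normal line through $z$ is $\mu(z)$. Equivalently, $\beta_0F_1(\kappa/\ell)=\mu$, so that $\kappa\le C\ell$. Also define, for $m\ge0$,

$$W(m):=\ell\max_{\tau}\big(m\tau-F_2(\tau)\big)=\begin{cases}\dfrac{2\sqrt2}3\sqrt\nu\,m^{3/2},&m\le\nu b^2/2,\\[2mm]\dfrac{m^2}{2b}+\dfrac{\nu bm}2-\dfrac{\nu^2b^3}{24},&m>\nu b^2/2 .\end{cases}$$

The explicit form follows by integrating $W'(m)=\ell F_1^{-1}(m)$, which equals $\sqrt{2\nu m}$ in the first case and $m/b+\nu b/2$ in the second. Finally set

$$J^*:=J_0+\int_K\beta_0\,W(\mu/\beta_0)\,\mathrm dA .$$

Both $u^*$ and $J^*$ are explicit once (3.3) has been solved.

**Theorem 5.4.** *Suppose Assumption 5.1 holds. For all $\nu>0$ and $b\in(0,\infty]$ with $\ell$ sufficiently small,*

$$\|y-y_0\|_{L^2(\Gamma)}\le C\ell^{3/4},\qquad|J-J^*|\le C\ell^{3/2},\qquad\|u-u^*\|_{L^1(\Omega)}\le C\ell^{1/4}.$$

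*Moreover $J-J_0\asymp\ell$, and $\|u\|_{L^s(\Omega)}\asymp\ell^{1/s-1}$ for $1\le s\le\infty$.*

*Proof.* Define $w\ge0$ by $\beta F_1(w)=\mu$. By (3.2), $w\le C$. The function $F_1$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Together with (3.2) this gives

$$c\,|w(z)-w(z')|^2\le F_1\big(|w(z)-w(z')|\big)\le\Big|\frac\mu\beta(z)-\frac\mu\beta(z')\Big| .$$

By (3.6) and (5.5), $\mu/\beta$ is bounded in $BV$. So Lemma 2.2 with $t=\ell^{1/2}$ provides $w_t$ with

$$\|w-w_t\|\le C\ell^{1/4},\qquad\|w_t\|_{H^1}\le C\ell^{-1/4}.$$

Let $\mathcal M:=(r-\mu,v-w)$. Since $F_1$ is nondecreasing and uniformly Lipschitz on $(-\infty,C]$, we have $\|r-\mu\|^2\le C\mathcal M$.

*The state.* Set

$$e:=q-q_0+\ell w_t=-\ell(v-w)+\ell(w_t-w)-q_0 .$$

Because $(r-\mu,q_0)=(r,q_0)\ge0$,

$$(r-\mu,e)\le-\ell\mathcal M+C\ell^{5/4}\mathcal M^{1/2}\le-\tfrac12\ell\mathcal M+C\ell^{3/2}.$$

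By (3.4) and Lemma 5.3,

$$\begin{aligned}\|\Lambda e\|^2&=(r-\mu,e)+(\rho-r,e)+\ell(\Lambda w_t,\Lambda e)\\&\le-\tfrac12\ell\mathcal M+C\ell^{3/2}+C\ell^{3/4}\|\Lambda e\| .\end{aligned}$$

Hence $\|\Lambda e\|^2+\ell\mathcal M\le C\ell^{3/2}$. Using (3.4) and Lemma 5.3 again, we obtain

$$\begin{gathered}\|y-y_0\|+\|q-q_0\|_{H^1}+\|r-\mu\|_{H^{-1}}\le C\ell^{3/4},\\ \mathcal M+\|r-\mu\|^2\le C\ell^{1/2}.\end{gathered}\tag{5.8}$$

*The value.* Lemma 3.1, (3.5) and Lemma 5.3 give

$$J-J_0=-\tfrac12\|y-y_0\|^2+\ell\int_\Gamma\big(\mu v-\beta F_2(v)\big)\mathrm dA+O(\ell^{15/8}).$$

Let $R:=\beta\big(F_2(v)-F_2(w)-F_1(w)(v-w)\big)$. Convexity of $F_2$ gives $0\le R\le(r-\mu)(v-w)$. The maximum defining $W(\mu/\beta)$ is attained at $\tau=w$, so

$$\ell\big(\mu v-\beta F_2(v)\big)=\beta W(\mu/\beta)-\ell R .$$

The expression $\beta W(\mu/\beta)=\ell\max_{0\le\tau\le C}(\mu\tau-\beta F_2(\tau))$ is $C\ell$-Lipschitz in $\beta$. By (5.5) and (5.8), replacing $\beta$ by $\beta_0$ changes its integral by $O(\ell^{7/4})$. Therefore

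$$J^*-J=\tfrac12\|y-y_0\|^2+\ell\int_\Gamma R\,\mathrm dA+O(\ell^{7/4}).\tag{5.9}$$

This is $O(\ell^{3/2})$ by (5.8). Since $\mu\not\equiv0$, (3.2) gives $J^*-J_0\asymp\ell$, and so $J-J_0\asymp\ell$.

*The control.* For real $a,a'$ and positive $\alpha,\alpha'$, monotonicity of $F_0$ gives

$$\int_0^\infty|F_0(a-\alpha\tau)-F_0(a'-\alpha'\tau)|\,\mathrm d\tau\le\frac{|F_1(a)-F_1(a')|}\alpha+F_1(a')\Big|\frac1\alpha-\frac1{\alpha'}\Big| .$$

Apply this on each normal half line with $(a,\alpha)=(v,\alpha_i)$ and $(a',\alpha')=(\kappa/\ell,\alpha_i^0)$. Together with (5.6), (5.5) and (5.8) it yields

$$\|u-u^*\|_{L^1(\Omega)}\le C\Big(\ell^{7/8}+\Big\|\frac r\beta-\frac\mu{\beta_0}\Big\|+\sum_i\|\alpha_i-\alpha_i^0\|\Big)\le C\ell^{1/4}.$$

Finally, $u\le C/\ell$, its support has measure at most $C\ell$, and $\int_\Omega u\,\mathrm dx\ge(\rho,1)\ge c$. The bounds in $L^s(\Omega)$ follow from Hölder's inequality. ∎

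**Remark 5.5.** Without an upper bound the cross section of $u^*$ is a triangle, and

$$J=J_0+\frac{2\sqrt2}3\sqrt\nu\int_K\mu^{3/2}\Big(\frac{\alpha_1^0\alpha_2^0}{\alpha_1^0+\alpha_2^0}\Big)^{1/2}\mathrm dA+O(\nu^{3/4}).$$

On $K$ we have $g-y_0=\alpha_1^0+\alpha_2^0>0$. So the limiting state stays strictly below the desired state wherever the limiting control acts, although that control is free of cost.

### 5.1. Sharpness

The exponent $3/4$ is caused by the jump of $\mu=f\chi_K$ at the free boundary. Such a jump is guaranteed by the strict complementarity condition

$$f>0\quad\text{on }K.\tag{5.10}$$

**Theorem 5.6.** *Suppose Assumption 5.1 and (5.10) hold. For sufficiently small $\ell$,*

$$\|y-y_0\|_{L^2(\Gamma)}\asymp\ell^{3/4},\qquad J^*-J\asymp\ell^{3/2}.$$

*Proof.* By Theorem 5.4, (5.9) and $R\ge0$, it suffices to prove $\|y-y_0\|\ge c\ell^{3/4}$. We will show that $r$ is too smooth to approximate the jump of $\mu$ any better than in (5.8).

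First we claim that

$$\|r\|_{H^1}\le C\ell^{-1/4}.\tag{5.11}$$

Let $X:=\|F_0(v)\nabla v\|$ and $G(\tau):=\int_0^\tau F_0^2$. Since $v\le C$, we have $0\le G(v)\le Cr$. Writing $\varphi:=|\Delta_\Gamma q_0|$ and using (5.8),

$$\begin{aligned}\ell X^2=-(\nabla q,\nabla G(v))&=-\big(\nabla(q-q_0),F_0(v)^2\nabla v\big)+\big(\Delta_\Gamma q_0,G(v)\big)\\&\le C\ell^{3/4}X+C(\varphi,r).\end{aligned}$$

The function $\varphi$ belongs to $BV\cap L^\infty$ and vanishes a.e. on $K$, so $\varphi\mu=0$. Lemma 2.2 with $t=\ell^{1/2}$ and (5.8) give

$$(\varphi,r)=(\varphi,r-\mu)\le\|\varphi_t\|_{H^1}\|r-\mu\|_{H^{-1}}+\|\varphi-\varphi_t\|\,\|r-\mu\|\le C\ell^{1/2}.$$

Thus $X\le C\ell^{-1/4}$, and (5.11) follows from (5.5).

Next we use the chain rule argument of Modica and Mortola [11]. Let $m_0:=\min_Kf>0$. Then $\mu$ takes its values in $D:=\{0\}\cup[m_0,\infty)$. For $\Phi(\tau):=\int_0^\tau\operatorname{dist}(\cdot,D)$ we have

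$$|\nabla\Phi(r)|\le|r-\mu||\nabla r| .$$

By (5.8), $\Phi(r)$ converges in $L^1$ to $\Phi(m_0)\chi_K$, which is not a.e. constant. Since $\Gamma$ is connected, the Poincaré inequality gives $\|\nabla\Phi(r)\|_{L^1}\ge c$. With (5.11) we deduce

$$\|r-\mu\|\ge c_1\ell^{1/4}\tag{5.12}$$

for a constant $c_1>0$.

To pass to $H^{-1}$, let $\Pi_t$ be the orthogonal projection onto the eigenfunctions of $I-\Delta_\Gamma$ with eigenvalue at most $t^{-2}$. Lemma 2.2 implies $\|(I-\Pi_t)\mu\|\le Ct^{1/2}$. So

$$\|r-\mu\|\le C\big(t^{1/2}+t\|r\|_{H^1}+t^{-1}\|r-\mu\|_{H^{-1}}\big).$$

Take $t=\theta\ell^{1/2}$. By (5.11), the first two terms contribute at most $C(\theta^{1/2}+\theta)\ell^{1/4}$. Fix $\theta$ so that this is below $\frac12c_1\ell^{1/4}$. Then (5.12) gives $\|r-\mu\|_{H^{-1}}\ge c\ell^{3/4}$. By (3.4) and Lemma 5.3,

$$C\|y-y_0\|\ge\|\rho-\mu\|_{H^{-1}}\ge c\ell^{3/4}-C\ell^{7/8},$$

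which completes the proof. ∎

**Proposition 5.7.** *Among the desired states satisfying Assumption 5.1, those satisfying (5.10) form an open and dense set in the topology of $W^{3,4}$.*

*Proof.* Assumption 5.1 is itself an open condition. The solution $q_0$ depends continuously on $g$ in $H^1$, and it is locally bounded in $W^{2,4}$ by Lemma 3.2. So it depends continuously on $g$ in $C^1$, and $f$ does so in $C^0$. Condition (5.10) says that $\max(q_0,f)>0$ on $\Gamma$, so it is open.

For density, fix $g$. By Sard's theorem there are smooth $f_k\to f$ in $W^{2,4}$ that have $0$ as a regular value. Let $q_k:=Q(f_k)$, so that $q_k\to q_0$ in $H^1$. By Lemma 3.2, $Lq_k$ is bounded in $BV\cap L^\infty$, and so it is precompact in $L^4$. Hence $q_k\to q_0$ in $W^{2,4}$, and

$$g_k:=\Lambda^{-1}(f_k-Bq_k)\to g\quad\text{in }W^{3,4}.$$

By construction $q_k$ solves (3.3) for the desired state $g_k$, and the associated function $f$ is $f_k$.

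It remains to check (5.10) for $g_k$. On the smooth open set $\{f_k<0\}$ we have $Lq_k=-f_k>0$, so $q_k>0$ there. If $q_k$ vanished at a boundary point of this set, Hopf's lemma would give $\nabla q_k\ne0$ at that point. This is impossible for a nonnegative $C^1$ function. So $q_k>0$ on the closure of this set, which is $\{f_k\le0\}$. ∎

## 6. Examples

A small oscillation in the desired state is enough to cause concentration.

**Example 6.1.** Let $\Omega$ be the unit disc, let $\Gamma$ be the concentric circle of radius $R_0$, and let $g=1+\varepsilon\cos k\theta$ with an integer $k\ge1$ and $\varepsilon\ge0$. Separation of variables gives

$$\Lambda g=\frac1{R_0\log(1/R_0)}+\frac{2k\varepsilon\cos k\theta}{R_0(1-R_0^{2k})},$$

and $\Lambda^{-1}g$ has positive mean. Set

$$\varepsilon_k:=\frac{1-R_0^{2k}}{2k\log(1/R_0)} .$$

For $\varepsilon<\varepsilon_k$ the controls stay bounded in $L^2(\Omega)$. For $\varepsilon\ge\varepsilon_k$ they converge to a nonzero measure on the circle, and for $\varepsilon>\varepsilon_k$ Theorem 5.4 applies. With $R_0=1/2$ and $k=10$ the threshold is about $0.072$.

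### 6.1. Open hypersurfaces

The examples in [1] use curves with end points. We do not prove rates in that setting, but the support of the control still shrinks to $\Gamma$.

**Proposition 6.2.** *Let $\Omega$ be a bounded Lipschitz domain. Let $\Gamma$ be a hypersurface as in [1, Section 2], with $\overline\Gamma\subset\Omega$ and $\Omega\setminus\overline\Gamma$ connected. Let $\mathcal C$ be the closure in $L^2(\Gamma)$ of $\{S\eta|_\Gamma:\eta\in L^2(\Omega),\ \eta\ge0\}$, and suppose $g\in L^2(\Gamma)\setminus\mathcal C$. Then for each $\varepsilon>0$ we have $u=0$ on $\{\operatorname{dist}(\cdot,\Gamma)\ge\varepsilon\}$ once $\ell$ is small enough.*

*Proof.* Let $y_0$ be the projection of $g$ onto the convex cone $\mathcal C$. Every bounded $\eta\ge0$ is eventually admissible, so $\limsup J\le\frac12\|y_0-g\|^2$. Since $y\in\mathcal C$, this implies $y\to y_0$.

Hence $p$ converges in $H^1_0(\Omega)$, and locally uniformly away from $\overline\Gamma$, to the adjoint variable $p_0$ with source $y_0-g\ne0$. For every $\eta\ge0$,

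$$\int_\Omega p_0\eta\,\mathrm dx=(y_0-g,S\eta)\ge0 .$$

So $p_0\ge0$, and the strong maximum principle gives $p_0>0$ on $\Omega\setminus\overline\Gamma$. We may assume $\varepsilon<\operatorname{dist}(\Gamma,\partial\Omega)$. For small $\ell$ we then have $p>0$ at distance $\varepsilon$ from $\Gamma$. The maximum principle gives $p\ge0$, and so $u=0$, at all larger distances. ∎

For instance, the hypothesis on $g$ holds whenever $g$ is negative on a set of positive measure.

### 6.2. Comparison to control at points

In [1], surface control problems are approximated for fixed $\nu$ by problems whose fidelity term is a weighted sum over a finite set $I\subset\Gamma$. These behave differently as $\ell\to0$.

For $\omega\in I$, let $\eta_\omega$ be the multiple of the indicator function of a small ball about $\omega$ for which $S\eta_\omega(\omega)=1$. Green's function tends to infinity at its pole and is bounded away from it. So the matrix $(S\eta_\omega(\omega'))_{\omega,\omega'\in I}$ tends to the identity as the balls shrink. Any positive values on $I$ are therefore attained by a bounded nonnegative control.

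It follows that for positive $g$ and fixed $I$, the optimal value of the point problem tends to zero and its controls stay bounded in $L^2(\Omega)$. Now take Example 6.1 with $\varepsilon_k<\varepsilon<1$. Here $g$ is positive, yet the optimal value of the surface problem tends to $J_0>0$ and $\|u\|_{L^2(\Omega)}\asymp\ell^{-1/2}$. So no fixed finite set of points reproduces the limit of this surface problem.

## References

[1] C. Brett, A. Dedner and C. Elliott, *Optimal control of elliptic PDEs on surfaces of codimension 1*, arXiv:1411.4974 (2014).

[2] H. Brezis and D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J., 23 (1974), pp. 831–844.

[3] C. Clason and A. Schiela, *Optimal control of elliptic equations with positive measures*, ESAIM Control Optim. Calc. Var., 23 (2017), pp. 217–240.

[4] N. von Daniels, *Tikhonov regularization of control-constrained optimal control problems*, Comput. Optim. Appl., 70 (2018), pp. 295–320.

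[5] W. Gong, G. Wang and N. Yan, *Approximations of elliptic optimal control problems with controls acting on a lower dimensional manifold*, SIAM J. Control Optim., 52 (2014), pp. 2008–2035.

[6] M. Götz, *On extremal problems related to inverse balayage*, Electron. Trans. Numer. Anal., 23 (2006), pp. 304–319.

[7] M. Hintermüller, A. Schiela and W. Wollner, *The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim., 24 (2014), pp. 108–126.

[8] S. G. Krantz, *Calculation and estimation of the Poisson kernel*, J. Math. Anal. Appl., 302 (2005), pp. 143–148.

[9] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.

[10] D. Leykekhman and B. Vexler, *Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls*, arXiv:2611.15474 (2026).

[11] L. Modica and S. Mortola, *Un esempio di Γ-convergenza*, Boll. Un. Mat. Ital. B (5), 14 (1977), pp. 285–299.

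[12] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[13] M. E. Taylor, *Partial Differential Equations II*, 2nd ed., Springer, 2011.

[14] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.
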